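\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\round}{round}

\begin{document}

\title{A Short Proof of Throughput Optimality\\for a Datacenter Load-Balancing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supittayapornpong and Neely proposed a load-balancing algorithm that shares each link among commodities, and showed that it keeps a network strongly stable under bounded i.i.d.\ arrivals and a Slater condition. Their proof first establishes that the algorithm exactly solves an integer quadratic program. This paper gives a shorter proof without that program. One inequality, read off from the two branches of the algorithm, feeds a single drift computation. The resulting backlog bound holds for every topology, and it implies the original bound once two slips in the original constants are repaired. It also implies the bound as printed, under an explicit condition on the numbers of links and next hops. Some condition is necessary: loop-free networks, with suitable initial backlogs and forwarding rules, are shown to exceed the printed bound by an arbitrarily large factor.
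\end{abstract}

\section{Introduction}
A switch in a software-defined datacenter network forwards many packets between two updates of its rules. The MaxWeight algorithm \cite{MaxWeight} stabilizes such a network at any strictly feasible load, but it hands each link to one commodity for a whole update interval. Supittayapornpong and Neely \cite{SN} designed an algorithm that divides the link in the manner of weighted fair queueing. Their main result \cite[Theorem~2]{SN} is that this algorithm is still throughput optimal, with average backlog $O(1/\epsilon)$ when the load has slack $\epsilon$.

The proof in \cite{SN}, which appears to be the only one available, has two stages. The first shows that the algorithm returns an exact minimizer of an integer quadratic program. It takes a marginal-cost calculation, two lemmas, and an argument that greedy allocation is optimal. The second stage inserts a proximal term into a Lyapunov drift bound so that the program appears, compares the minimizer with a randomized policy, and bounds the proximal term away again.

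Stability does not require exact optimization. It is well known that a policy within an additive constant of MaxWeight is throughput optimal; see imperfect scheduling in \cite{GNT} and $C$-additive approximation in \cite{Neely}. Backpressure with bounded biases \cite{NMR} is an example. A different link-sharing rule has recently been analyzed by a link-by-link comparison with biased backpressure \cite{LinkSharing}.

In this paper, the additive constant is obtained in a few lines from the instructions of the algorithm. The quadratic program, the entire first stage, and the proximal term all disappear, and the randomized policy enters only through its mean. What remains is the classical quadratic drift argument of \cite{MaxWeight,GNT,Neely}. It is written out in full, so no outside result is used.

One difference from \cite{SN} must be stated plainly. Strong stability and an explicit $O(1/\epsilon)$ bound are proved here for every network in the model. The particular constants printed in \cite{SN} are recovered only under a size condition, because they are false in general. On every network, the new constants are at least as good as the repaired ones.

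Section~\ref{sec:Model} fixes the model. Section~\ref{sec:Proof} contains the algorithm and the complete proof. Section~\ref{sec:Constants}, which the proof does not use, compares the constants and gives the counterexample.

\section{System Model}
\label{sec:Model}
The model is that of \cite{SN}. Slots are indexed by $t\in\{0,1,2,\dotsc\}$. Rates are reconfigured at the times in $\set{T}=\{0,T,2T,\dotsc\}$, for a positive integer $T$. Write $[z]_+=\max[z,0]$.

\subsection{Topology and Routing}
There are a finite set $\set{S}$ of switches and a finite set $\set{D}$ of commodities. Switch $i$ may pass commodity $d$ to the switches in $\set{H}_i^d\subseteq\set{S}$, and so may receive it from $\set{P}_i^d=\{j:i\in\set{H}_j^d\}$. Link $(i,j)$ has capacity $c_{ij}$ per slot, with $c_{ii}=0$, and is open to the commodities in $\set{D}_{ij}=\{d:j\in\set{H}_i^d\}$. The packet count $Tc_{ij}$ is an integer. Let $\set{E}$ be the set of directed links with $c_{ij}>0$ and $\set{D}_{ij}\neq\emptyset$. Put $S=|\set{S}|$, $D=|\set{D}|$, $E=|\set{E}|$, and
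\begin{equation*}
  h=\max_{i,d}\,\max\bigl[\,|\set{H}_i^d|,\,|\set{P}_i^d|\,\bigr].
\end{equation*}

\subsection{Traffic}
In slot $t$, $a_i^d(t)$ packets of commodity $d$ enter the network at switch $i$. The arrivals are i.i.d.\ over slots and independent of the past, with means $\lambda_i^d$. Switch $i$ can deliver $b_i^d$ packets per slot to destination $d$. All of $a_i^d(t)$, $b_i^d$, and $c_{ij}$ lie in $[0,\delta]$.

\subsection{Decision Variables}
At time $t\in\set{T}$, commodity $d$ is granted a budget $x_{ij}^d(t,T)$ on link $(i,j)$. The budget is zero unless $(i,j)\in\set{E}$ and $d\in\set{D}_{ij}$. The data plane spreads the budgets into nonnegative per-slot rates in any way that obeys
\begin{equation}
  \label{eq:rates}
  \sum_{\tau=t}^{t+T-1}x_{ij}^d(\tau)=x_{ij}^d(t,T),\qquad \sum_d x_{ij}^d(\tau)\le c_{ij}.
\end{equation}

\subsection{Queues}
The backlog $Q_i^d(t)\ge0$ of commodity $d$ at switch $i$ obeys
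\begin{multline}
  \label{eq:queue}
  Q_i^d(t+1)\le\Bigl[Q_i^d(t)-\sum_j x_{ij}^d(t)-b_i^d\Bigr]_+\\
  +\sum_j x_{ji}^d(t)+a_i^d(t).
\end{multline}
The vector of all backlogs is $Q(t)$. Its $l_1$-norm is $\norm{Q(t)}_1$, and its $l_2$-norm is $\norm{Q(t)}$. The initial state is arbitrary, subject to $\expect{\norm{Q(0)}^2}<\infty$.

\subsection{Stability and Assumption}
\begin{definition}[Strong Stability \cite{Neely}]
The network is called strongly stable if $\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\expect{\norm{Q(\tau)}_1}$ is finite.
\end{definition}

\begin{assumption}[Slater Condition]
\label{ass:Slater}
There are $\epsilon>0$ and numbers $f_{ij}^d\ge0$, zero unless $d\in\set{D}_{ij}$, such that $\sum_d f_{ij}^d\le c_{ij}$ on every link and
\begin{equation}
  \label{eq:Slater}
  \lambda_i^d-b_i^d+\sum_j\bigl(f_{ji}^d-f_{ij}^d\bigr)\le-\epsilon\quad\text{for all } i,d.
\end{equation}
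\end{assumption}

The condition in \cite{SN} is phrased with a randomized policy $x_{ij}^{d*}(t)$. It implies Assumption~\ref{ass:Slater}, with the same $\epsilon$, by taking $f_{ij}^d=\mathbb{E}[x_{ij}^{d*}(0)]$.

\section{Throughput Optimality}
\label{sec:Proof}

\subsection{The Algorithm}
Fix a parameter $K\ge1$.\footnote{The analysis in \cite{SN} also takes $k\in[1,K]$. A smaller $K$ gives the same algorithm as $K=1$.} For a link $(i,j)\in\set{E}$, a time $t\in\set{T}$, and $d\in\set{D}_{ij}$, abbreviate
\begin{equation*}
  C=Tc_{ij},\quad w^d=Q_i^d(t)-Q_j^d(t),\quad z^d=x_{ij}^d(t-T,T),
\end{equation*}
with $z^d=0$ when $t=0$. Algorithm~\ref{alg:Main} combines Algorithms 1 and 2 of \cite{SN}. Here $\round$ denotes a nearest integer, and all ties are broken arbitrarily. Both branches return nonnegative budgets with sum at most $C$. In particular, $0\le z^d\le C$.

\begin{algorithm}
\begin{algorithmic}
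  \STATE $y^d\leftarrow w^d+z^d$ for every $d\in\set{D}_{ij}$
  \STATE $k\leftarrow\max\bigl[1,\min\bigl[K,\frac1C\sum_d[y^d]_+\bigr]\bigr]$
  \IF{$\sum_d\round([y^d]_+/k)\le C$}
    \STATE $x^d\leftarrow\round([y^d]_+/k)$ for every $d$ \hfill(\emph{rounding})
  \ELSE
    \STATE $x^d\leftarrow0$ for every $d$ \hfill(\emph{filling})
    \FOR{$C$ rounds}
      \STATE pick $d$ maximizing $y^d-kx^d$, and add $1$ to $x^d$
    \ENDFOR
  \ENDIF
  \RETURN $x_{ij}^d(t,T)=x^d$ for every $d\in\set{D}_{ij}$
\end{algorithmic}
\caption{The allocation of \cite{SN} on link $(i,j)$ at time $t$}
\label{alg:Main}
\end{algorithm}

\subsection{A Property of Algorithm \ref{alg:Main}}
Call $y^d$ the request of commodity $d$. The idea is that once the largest request exceeds $KC$, the whole link goes to requests within $KC$ of the largest. How the link is divided among them does not matter.

\begin{lemma}
\label{lem:Link}
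For any real $u^d\ge0$ with $\sum_d u^d\le C$, the output of Algorithm~\ref{alg:Main} satisfies
\begin{equation*}
  \sum_d x^dw^d\ge\sum_d u^dw^d-(K+1)C^2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $Y=\max_d[y^d]_+$. Since $y^d-C\le w^d\le Y$, it holds that $\sum_d u^dw^d\le CY$ and $\sum_d x^dw^d\ge\sum_d x^dy^d-C^2$. So it suffices to show
\begin{equation}
  \label{eq:key}
  \sum_d x^dy^d\ge C\,(Y-KC).
\end{equation}

i) \emph{Rounding.} Every term $x^dy^d$ is nonnegative, which settles the case $Y\le KC$. If $Y>KC$, a largest request receives $\round(Y/k)\ge C$ units, and its term alone is at least $CY$.

ii) \emph{Filling.} Some request is positive, so $y^e=Y$ for some $e$. In each round, the chosen commodity $d$ has
\begin{equation*}
  y^d\ge y^d-kx^d\ge y^e-kx^e\ge Y-KC.
\end{equation*}
Adding over the $C$ rounds gives \eqref{eq:key}.
\end{proof}

\subsection{Stability Analysis}

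\begin{theorem}
\label{thm:Main}
In the model of Section~\ref{sec:Model}, under Assumption~\ref{ass:Slater}, Algorithm~\ref{alg:Main} makes the network strongly stable, and
\begin{equation*}
  \limsup_{N\to\infty}\frac1{NT}\sum_{t=0}^{NT-1}\expect{\norm{Q(t)}_1}\le\frac{F_1}{\epsilon}+F_2,
\end{equation*}
where
\begin{align*}
  F_1&=T\delta^2\bigl[(h+K+3)E+SD\bigr],\\
  F_2&=(T-1)\,\delta\,(E+SD)/2.
\end{align*}
\end{theorem}

\begin{proof}
Fix $t\in\set{T}$, and write $Q=Q(t)$ and $x_{ij}^d=x_{ij}^d(t,T)$. The service and the input offered to a queue during the interval are
\begin{equation*}
  U_i^d=\sum_j x_{ij}^d+Tb_i^d,\qquad V_i^d=\sum_j x_{ji}^d+\sum_{\tau=t}^{t+T-1}a_i^d(\tau).
\end{equation*}
Iterating \eqref{eq:queue}, with $[[z]_++v-u]_+\le[z-u]_++v$ for $u,v\ge0$, gives $Q_i^d(t+T)\le[Q_i^d-U_i^d]_++V_i^d$. Squaring and summing gives
\begin{equation}
  \label{eq:square}
  \norm{Q(t+T)}^2-\norm{Q}^2\le\norm{U}^2+\norm{V}^2+2\,Q\cdot(V-U).
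\end{equation}

For the squared terms, let $X_i^d=\sum_j x_{ij}^d$. Each $X_i^d$ is at most $hT\delta$, and their total is at most $ET\delta$. Hence
\begin{equation}
  \label{eq:second}
  \norm{U}^2\le\sum_{i,d}(X_i^d+T\delta)^2\le T^2\delta^2\bigl[(h+2)E+SD\bigr].
\end{equation}
The same bound holds for $\norm{V}^2$, using incoming links.

For the cross term, apply Lemma~\ref{lem:Link} with $u^d=Tf_{ij}^d$ on every link. Adding the results and collecting the coefficient of each $Q_i^d$ gives
\begin{multline*}
  \sum_{i,d}Q_i^d\sum_j\bigl(x_{ji}^d-x_{ij}^d\bigr)\\
  \le T\sum_{i,d}Q_i^d\sum_j\bigl(f_{ji}^d-f_{ij}^d\bigr)+(K+1)T^2\delta^2E.
\end{multline*}
The arrivals of the interval are independent of $Q$, so \eqref{eq:Slater} yields
\begin{equation}
  \label{eq:cross}
  \expect{Q\cdot(V-U)}\le(K+1)T^2\delta^2E-\epsilon T\,\expect{\norm{Q}_1}.
\end{equation}

Together, \eqref{eq:square}--\eqref{eq:cross} read
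\begin{equation*}
  \expect{\norm{Q(t+T)}^2-\norm{Q(t)}^2}\le2T\bigl(F_1-\epsilon\,\expect{\norm{Q(t)}_1}\bigr).
\end{equation*}
The sum over $t=0,T,\dotsc,(N-1)T$ telescopes, so
\begin{equation*}
  \frac1N\sum_{n=0}^{N-1}\expect{\norm{Q(nT)}_1}\le\frac{F_1}{\epsilon}+\frac{\expect{\norm{Q(0)}^2}}{2\epsilon TN}.
\end{equation*}
Finally, by \eqref{eq:rates} and \eqref{eq:queue}, the total backlog grows by at most $\delta(E+SD)$ per slot. Its average over an interval therefore exceeds its value at the start by at most $F_2$. This proves the bound. Strong stability follows by rounding any time horizon up to a multiple of $T$.
\end{proof}

\emph{Remark.} It is noted in \cite{SN} that any minimizer of their quadratic program, with any $k\in[1,K]$, is also throughput optimal. The proof above covers these policies as well. Up to a constant, the objective is $\sum_d[\frac k2(x^d)^2-x^dy^d]$, taken over nonnegative integers with sum at most $C$. Compare a minimizer with the allocation that gives all $C$ units to a largest request, or gives nothing if $Y=0$. This shows $\sum_d x^dy^d\ge CY-kC^2/2$, which implies \eqref{eq:key}.

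\section{Backlog Constants}
\label{sec:Constants}

\subsection{Comparison with the Original Bound}
The bound printed in \cite[Theorem~2]{SN} is $G_1/\epsilon+G_2$, where
\begin{equation*}
  G_1=SDT\delta^2(S+1+2KS),\quad G_2=\tfrac12(T-1)\delta(S+1).
\end{equation*}
Its derivation has two slips. First, the squared terms of one queue are bounded by $T^2\delta^2(|\set{P}_i^d|+|\set{H}_i^d|+2)/2$, whereas squaring produces
\begin{equation*}
  T^2\delta^2\bigl[(|\set{P}_i^d|+1)^2+(|\set{H}_i^d|+1)^2\bigr]/2.
\end{equation*}
Second, $G_2$ is derived for one queue and then used for the sum of all $SD$ queues. With both steps repaired, the argument of \cite{SN} gives the constants
\begin{equation*}
  G_1'=SDT\delta^2\bigl[(h+1)^2+2KS\bigr],\qquad G_2'=SD\,G_2.
\end{equation*}

\begin{corollary}
\label{cor:Compare}
In the setting of Theorem~\ref{thm:Main}, the following hold.\\
i) On every network, $F_1\le G_1'$ and $F_2\le G_2'$.\\
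ii) If $(h+4)E\le(K+1)S^2D$, then $F_1/\epsilon+F_2\le G_1/\epsilon$, so the printed bound is valid.
\end{corollary}

\begin{proof}
Note that $E\le hSD$ and $E\le S(S-1)$. The first gives $(h+2)E+SD\le SD(h+1)^2$. The second gives $(K+1)E\le2KS^2D$ and $E+SD\le SD(S+1)$. This proves (i).

For (ii), summing \eqref{eq:Slater} over $i$ shows that $\epsilon\le\delta$. Hence $\epsilon F_2\le T\delta^2(E+SD)$, and
\begin{align*}
  \frac{F_1+\epsilon F_2}{T\delta^2}&\le(h+4)E+KE+2SD\\
  &\le(K+1)S^2D+KS(S-1)D+2SD\\
  &\le SD(S+1+2KS).\qedhere
\end{align*}
\end{proof}

The condition in (ii) holds whenever $h+4\le(K+1)D$, and also whenever $h(h+4)\le(K+1)S$. It covers both networks on which Algorithm~\ref{alg:Main} is simulated in \cite{SN}.

\subsection{A Counterexample to the Printed Constants}
When a queue holds fewer packets than it may send, the model leaves open which of its granted links carry them. Call this choice a \emph{forwarding rule}. In the rule used below, no packet is created or dropped, and every queue releases the smaller of its backlog and its offered service.

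The construction combines two known weaknesses of backpressure. A commodity without new arrivals can be starved by others, which is the last-packet problem \cite{LastPacket}. Backlogs can also rise linearly along a route \cite{Shadow}.

\begin{theorem}
\label{thm:Counter}
For every integer $q\ge6$, there is a network with $T=K=1$, $\delta=2$, $S=3q^4$, $D=2q^2$, constant arrivals, and loop-free routes for each commodity, which satisfies Assumption~\ref{ass:Slater} with $\epsilon=1/4$ and has the following property. For some initial backlog and forwarding rule, Algorithm~\ref{alg:Main} gives
\begin{equation*}
  \norm{Q(t)}_1\ge q^8(q^3-1)\quad\text{for all } t,
\end{equation*}
while $G_1/\epsilon+G_2=96q^6(9q^4+1)$.
\end{theorem}

The ratio of the two quantities exceeds $1$ at $q=1000$ and tends to infinity. Thus no constant multiple of the printed bound holds throughout the model.

\begin{proof}
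\emph{Network.} Let $p=q^2$, and let $c_{ij}=1$ for all $i\ne j$. The switches form three groups $\set{R},\set{A},\set{B}$ of size $q^4$. Split $\set{A}$ into layers $\set{L}_1,\dotsc,\set{L}_q$ of size $q^3$. Separately, split $\set{A}$ into blocks $\set{A}_1,\dotsc,\set{A}_p$ and $\set{B}$ into blocks $\set{B}_1,\dotsc,\set{B}_p$, all of size $p$. Subscripts of $\set{B}$ are read modulo $p$. An arrow between two sets stands for all links from the first to the second.

There are $p$ \emph{moving} commodities, each allowed on
\begin{equation*}
  \set{R}\to\set{L}_1\to\dotsb\to\set{L}_q\quad\text{and}\quad\set{A}\to\set{B}.
\end{equation*}
Each has one arrival per slot at every switch of $\set{R}$, and has $b_i^d=2$ on $\set{B}$. There are also $p$ \emph{parked} commodities $v=1,\dotsc,p$, with $b_i^v=2$ on $\set{R}$. Commodity $v$ is allowed on the chain
\begin{multline*}
  \set{A}_p\to\set{B}_{p+v}\to\set{A}_{p-1}\to\set{B}_{p-1+v}\to\dotsb\\
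  \dotsb\to\set{A}_1\to\set{B}_{1+v}\to\set{R}.
\end{multline*}
All other arrivals and delivery rates are zero. No commodity has a loop, and no two parked commodities share a link.

\emph{Slater condition.} Raise every $\lambda_i^d$ by $1/3$, and route the resulting fluid as follows.

Spread each parked commodity evenly along its chain. An arrow has at least $q^4$ links and carries at most $2q^4/3$, so each link carries at most $2/3$. Each switch of $\set{R}$ must deliver $2/3+1/3\le2$ of this commodity.

Spread each moving commodity evenly over $\set{R}\to\set{L}_1$, and from each switch of $\set{A}$ evenly to $\set{B}$. A switch of $\set{R}$ sends $4/3$ over $q^3$ links, and a switch of $\set{A}$ sends at most $(4q+1)/3$ over $q^4$ links. So the $p$ moving commodities together put at most $2/q\le1/3$ on a link. Each switch of $\set{B}$ must deliver $4/3+1/3+1/3=2$ of each.

This flow $f$ respects the capacities and makes the left side of \eqref{eq:Slater} at most $-1/3<-1/4$. Granting link $(i,j)$ to commodity $d$ with probability $f_{ij}^d$ also gives a randomized policy of the kind required in \cite{SN}.

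\emph{State.} Let $g=q^3-1$. Parked commodity $v$ holds $sg$ packets at each switch of $\set{A}_s$ and $(s-1)g$ at each switch of $\set{B}_{s+v}$, for $s=1,\dotsc,p$. It holds none in $\set{R}$. The moving commodities have distinct phases $r\in\{1,\dotsc,p\}$. The one in phase $r$ holds
\begin{itemize}
  \item $r$ packets at each switch of $\set{R}$;
  \item $q^3$ packets at each switch of $\set{L}_r$, if $r\le q$;
  \item $[p-2(r-q-1)]_+$ packets at each switch of $\set{B}$, if $r>q$;
\end{itemize}
and nothing else. Start the network in this state. It is shown by induction that each slot advances every phase by one, cyclically, and grants no link to a parked commodity.

\emph{One slot.} Since $C=k=1$ and requests are integers, Algorithm~\ref{alg:Main} gives a link to a largest request if that request is positive, and leaves the link idle otherwise.

i) On $\set{R}\to\set{L}_1$, the previous grant, if there was one, went to the commodity now in phase $1$, whose request is at most $2-q^3$. Each phase $r\ge2$ requests $r$. So phase $p$ wins. Its $q^6$ packets in $\set{R}$ are forwarded evenly, $q^3$ to each switch of $\set{L}_1$.

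ii) On every link of $\set{E}$ leaving $\set{L}_r$, phase $r$ requests at least $q^3$. Other moving commodities request at most $1$, and a parked commodity requests $g<q^3$. So phase $r$ wins all these links. Its $q^6$ packets in $\set{L}_r$ are forwarded evenly to $\set{L}_{r+1}$ if $r<q$, and to $\set{B}$ if $r=q$. In the latter case, each switch of $\set{B}$ receives $p$ packets.

iii) On links leaving $\set{B}$, every request is $0$, so they stay idle.

In (i) and (ii), even forwarding is achieved by letting the senders, one after another, deal their packets to the receivers in one continuing cyclic order. No sender has more packets than there are receivers, so no link is used twice. Meanwhile, each moving queue in $\set{R}$ gains one arrival. Each moving queue in $\set{B}$ drains by two per slot and is empty by phase $p$, because $q^2\ge2q+2$. This completes the induction.

The parked packets therefore never move, and their number is $p\cdot p\sum_{s=1}^p(2s-1)g=p^4g=q^8(q^3-1)$.
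\end{proof}

\section{Conclusion}
The throughput optimality of the algorithm in \cite{SN} follows from one per-link inequality and a standard drift computation, with no need to identify the optimization problem that the algorithm solves. Under bounded i.i.d.\ arrivals and the Slater condition, the resulting backlog bound is at least as strong as the repaired original bound on every network. The printed constants are valid under the condition of Corollary~\ref{cor:Compare}(ii) and can fail without it.

\begin{thebibliography}{9}

\bibitem{MaxWeight}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

\bibitem{SN}
S.~Supittayapornpong and M.~J. Neely, ``Throughput-optimal load balancing for intra datacenter networks,'' arXiv:1612.01684, 2016.

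\bibitem{GNT}
L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Foundations and Trends in Networking}, vol.~1, no.~1, pp.~1--144, 2006.

\bibitem{Neely}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{NMR}
M.~J. Neely, E.~Modiano, and C.~E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~23, no.~1, pp.~89--103, 2005.

\bibitem{LinkSharing}
Z.~Zhao, Y.~Ming, A.~Swami, K.~Chan, F.~Dagefu, and S.~Segarra, ``Link-sharing backpressure routing in wireless multi-hop networks,'' arXiv:2512.09902, 2025.

\bibitem{LastPacket}
B.~Ji, C.~Joo, and N.~B. Shroff, ``Delay-based back-pressure scheduling in multihop wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~5, pp.~1539--1552, 2013.

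\bibitem{Shadow}
L.~Bui, R.~Srikant, and A.~Stolyar, ``Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing,'' arXiv:0901.1312, 2009.

\end{thebibliography}

\end{document}
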